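# Single Exponential Complexity of the Scaling Trust Region Subproblem, Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**: The scaling trust region algorithm of Gu and Zhu minimizes a possibly indefinite quadratic model over the feasible part of a Dikin ellipsoid whose radius $\Delta$ may exceed one. We show that, for rational data, any fraction $\beta\in(0,1]$ of the optimal model decrease can be obtained, up to an additive error $\epsilon$, in time $2^{O(\beta\Delta^2)}$ times a polynomial in the input length and $\log(1/\epsilon)$. Under the gap exponential time hypothesis (Gap-ETH), the exponent is optimal up to a constant factor. Without any hypothesis, the largest possible number of strict local minimizers of the subproblem is $2^{\Theta(\Delta^2)}$ for $\Delta\ge1$, with an upper bound independent of the dimension.

**Key words**: trust region; affine scaling; nonconvex quadratic programming; lower bound

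We study the cost of one step of the interior point algorithm of Gu and Zhu [1] for the problem

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le u,\qquad x\in\mathbf R^n. \tag{1.1}$$

At a strictly feasible point $x_k$, the diagonal scaling matrix $D_k$ has entries $\min\{x_k^i-l_i,\,u_i-x_k^i\}$, or $1$ when both bounds are infinite. The step $d$ minimizes $\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to $Ad=0$, $\|D_k^{-1}d\|\le\Delta$ and the bounds on $x_k+d$. In the variable $s=D_k^{-1}d$ the subproblem reads

$$(S)\qquad \min\ \psi(s)=g^Ts+\tfrac12s^TBs\quad\text{s.t.}\quad s\in F=\{s\in\Omega:\|s\|\le\Delta\},$$

where $\Omega=\{s\in L:\hat l\le s\le\hat u\}$, $L$ is the null space of $AD_k$, and $B$ is symmetric. The only property of the scaling that we use is

$$\hat l_i\le-1,\qquad \hat u_i\ge1,\qquad i=1,\dots,n. \tag{1.2}$$

Thus at most $\|s\|^2$ bounds are active at $s$. We take the bounds closed, so that a minimizer exists. Multiplying a step by a factor slightly below one restores strict feasibility at an arbitrarily small loss.

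For $\Delta\le1$ the bounds are redundant and $(S)$ is the classical trust region subproblem [2]. The radius in [1] may be larger, and its cap in the experiments is $10$. However, the decrease guaranteed by Lemma 3.2 of [1] stops growing at radius one, and the classical optimality conditions in Lemma 3.1 of [1] can fail beyond it. For instance, if $\psi(s)=s-s^2$, $\hat l=-1$, $\hat u=+\infty$ and $\Delta=3$, the solution $s=3$ has multiplier $\mu=5/3$, and $B+\mu<0$.

We ask how much of the optimal decrease $V=-\min_F\psi$ can be obtained at a radius $\Delta\ge1$, and at what cost. Call $s\in F$ a *$\beta$-step of tolerance $\epsilon$* if $-\psi(s)\ge\beta V-\epsilon$.

Several earlier results bear on this question. Solving the problem at radius one, as in Ye's method [3], gives $\beta=1/\Delta^2$. The face enumeration methods of Bienstock and Michalka [4] and of Hsia and Sheu [5] solve $(S)$ through $n^{O(\Delta^2)}$ classical subproblems, which is the best published bound that we know. Convex reformulations exist under conditions on the lowest eigenspace [5, 6]. The schemes of Vavasis [7] and Del Pia [8] for quadratic programs need a fixed number of negative eigenvalues and are polynomial in $1/\epsilon$. Nonconvex quadratic programs are hard to solve and to approximate [9, 10], but these results do not determine the dependence on the radius.

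Let $M$ be the total bit length of the data of $(S)$, of $\beta$ and of $\epsilon$, when these are rational. We prove the following for $\Delta\ge1$.

1. A $\beta$-step of tolerance $\epsilon$ can be computed deterministically in time $2^{O(\beta\Delta^2)}M^{O(1)}$, for every $\beta\in(0,1]$.
2. Under Gap-ETH the exponent cannot be improved by more than a constant factor. For $\beta=1$ the exponential time hypothesis (ETH) suffices.
3. Problem $(S)$ has at most $2^{O(\Delta^2)}$ strict local minimizers, and it can have $2^{\lfloor\Delta^2\rfloor}$.

Hence, under Gap-ETH, the best fraction that can be guaranteed in polynomial time has order $\min\{1,\log n/\Delta^2\}$. All implied constants are absolute. They are large, and we do not determine their best values.

Section 2 describes an algorithm that reconstructs an active set from a string of advice. In Section 3 we show that $O(\Delta^2)$ bits of advice suffice and deduce the upper bounds. Section 4 counts local minimizers, and Section 5 gives the lower bounds.

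## 2 Algorithm

Write $\psi_\nu(s)=\psi(s)+\frac\nu2\|s\|^2$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $B$ on $L$. An eigenvalue whose index exceeds the dimension is taken to be $+\infty$. Put

$$K=\lfloor\Delta^2\rfloor+1,\qquad \mu_0=\max\{0,-\lambda_{K+1}\},\qquad \kappa=1/200,\qquad N=4K/\kappa .$$

For a set $J$ of bounds, let $\Lambda_J$ be the affine subspace of $L$ on which they hold with equality. We write $i\in J$ if a bound on $s_i$ belongs to $J$. Let $L_J$ be the direction space of $\Lambda_J$, and $o$ its point of least norm. Let $v_j$ be orthonormal eigenvectors of $B$ on $L_J$, with eigenvalues $\lambda_1^J\le\lambda_2^J\le\cdots$, and put $\gamma_j=v_j^T\nabla\psi(o)$. By Cauchy's interlacing theorem,

$$\lambda_j^J\le\lambda_j^{J'}\le\lambda^J_{j+|J'|-|J|}\qquad\text{for }J\subseteq J'. \tag{2.1}$$

In particular $\lambda_j^J+\mu_0\ge0$ for $j>K$. The *weight* of an integer sequence $p$ is $|p|_*=\sum_i i|p_i|$.

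Below, "read" means taking the next item from a given binary string, the *advice*. Ties are broken by a fixed rule. A run is abandoned if an instruction cannot be carried out.

**Initialization step**

Set $J=T=\emptyset$, $\bar s=0$, $\tau=0$ and $\nu=\mu_0$. Read an integer multiple $R$ of $\kappa/2$.

**Main step**

(1) Compute $o,v_j,\lambda_j^J,\gamma_j$ and $a_j=\max\{0,-\lambda_j^J-\nu\}$. Read one of three instructions.

- *Finish*: go to step 6.
- *Shift*: read integers $j,m$, add $ma_j/N^2$ to $\nu$, and repeat step 1.
- *Continue*: go to step 2.

(2) Read an integer and add it to $\tau$. Read $d\ge0$ and integers $b_1,\dots,b_d$, and add $\sum_{j\le d}b_jv_{\tau+j}$ to $\bar s$. Then put $\hat y_j=v_j^T\bar s$ for $j>\tau$.

(3) If $\tau\ge1$, let $c_i=(v_j^Te_i/\sqrt{a_j})_{j\le\tau}$ and $\sigma=\sum_i\|c_i\|^2=\sum_{j\le\tau}1/a_j$. For this step, number the coordinates so that $\|c_1\|\ge\|c_2\|\ge\cdots$. Read a sequence $p$ and put

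$$\hat z_i=\kappa\, i\,p_i/\sigma,\qquad \hat y_j=(\gamma_j-v_j^T\hat z)/a_j\quad(j\le\tau).$$

(4) Let $X=\{s\in\Omega\cap\Lambda_J:\|s\|^2\le R\}$ and

$$h(s)=\psi_\nu(s)+\sum_ja_j(v_j^Ts-\hat y_j)^2 .$$

Replace $\bar s$ by its projection onto $X$. Read $m\ge0$, and $m$ times replace $\bar s$ by a minimizer of $h$ on $\{s\in X:\|s-\bar s\|\le1/4\}$.

(5) For each $i\notin T$ with $|\bar s_i|\ge1/2$, read two bits that select one of four actions: set $\bar s_i=0$; add $i$ to $T$; add $i$ to $T$ and its lower bound to $J$; add $i$ to $T$ and its upper bound to $J$. Go to step 1.

(6) For $\xi\in(\mu_0,\infty]$ let $w(\xi)=-\sum_{j>K}\gamma_jv_j/(\lambda_j^J+\xi)$. Read $m\ge0$ and find $\xi$ with $\|w(\xi)\|^2=m/16$. Let $c_i$ be the projection of $e_i$ onto $E=\operatorname{span}\{v_j:j\le K\}$, numbered by decreasing norm. Read a sequence $p$ and put

$$\bar s=o+w(\xi)+\frac1{8K}\sum_i i\,p_ic_i .$$

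For each $i\notin J$ with $|\bar s_i|\ge1/4$, read which of its bounds, if any, is added to $J$. Output $J$.

**Remark** The function $h$ is convex on $\Lambda_J$, since its eigenvalues there are $|\lambda_j^J+\nu|$. Naming an active bound directly would cost $\log n$ bits. Instead, the algorithm keeps an estimate $\bar s$ of the solution, whose large components point to the active bounds. Most of the advice is paid for by a decrease in the error of $\bar s$. The advice in step 3 is charged to the negative eigenvalues, of which there are at most $K$.

## 3 Global Solution

We begin with three facts about integer sequences. Part (i) is a classical partition estimate. Part (ii) is a form of Maurey's empirical method; see Ball and Pajor [11] for entropy bounds of this kind. Part (iii) is a perceptron argument.

**Lemma 3.1** (i) At most $e^{\pi\sqrt W}$ integer sequences have weight at most $W$.

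(ii) Let $\|c_1\|\ge\dots\ge\|c_n\|$ and $\sigma=\sum\|c_i\|^2>0$. For each $z\in\mathbf R^n$ there is a sequence $p$ with $|p|_*\le2\sigma\|z\|_1/\kappa$ such that $\hat z_i=\kappa ip_i/\sigma$ satisfies $\|\sum_i(z_i-\hat z_i)c_i\|^2\le2\kappa\|z\|_1$.

(iii) Let $E$ and $c_i$ be as in step 6, and let $y\in E$ with $\|y\|^2\le K$. There is a sequence $p$ with $|p|_*\le64K^2$ such that $r=y-\frac1{8K}\sum_i ip_ic_i$ satisfies $\|r\|_\infty\le1/8$ and $\|r\|\le\|y\|$.

**Proof** (i) For $t>0$ the number is at most

$$e^{tW}\prod_{i\ge1}\coth\frac{ti}2\le\exp\Big(tW+\frac1t\int_0^\infty\log\coth\frac u2\,du\Big)=\exp\Big(tW+\frac{\pi^2}{4t}\Big).$$

Take the infimum over $t$.

(ii) Assume $z\ne0$. Round each $z_i$, independently and without bias, to one of the two neighbouring multiples of $\kappa i/\sigma$. Then $\mathbf E|\hat z_i|=|z_i|$, and the variance of $\hat z_i$ is at most $|z_i|\kappa i/\sigma$. As $\|c_i\|^2\le\sigma/i$, the squared error has mean at most $\kappa\|z\|_1$. The weight has mean $\sigma\|z\|_1/\kappa$. Divide each quantity by its bound. The sum of the two quotients is at most $2$ for some outcome.

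(iii) Start with $r=y$. While some $|r_i|>1/8$, subtract $\operatorname{sign}(r_i)\,ic_i/(8K)$ from $r$. Since $r^Tc_i=r_i$ and $\|c_i\|^2\le K/i$, this lowers $\|r\|^2$ by at least $i/(64K)$. So the indices used have sum at most $64K^2$. □

We encode an integer $m$ by a self-delimiting code of length $O(\log(2+|m|))$. We encode a sequence $p$ by its weight and its position among the sequences of that weight, written with $\lceil5\sqrt{|p|_*}\rceil$ bits. By (i) this is possible, and it takes $O(1+\sqrt{|p|_*})$ bits.

**Assumption 1** The point $s^*\in F$ satisfies the first order conditions for minimizing $\psi_\mu$ on $\Omega$, for some $\mu>\mu_0$. That is, $\nabla\psi_\mu(s^*)-z\perp L$, where $z_i>0$ only if $s_i^*=\hat l_i$, and $z_i<0$ only if $s_i^*=\hat u_i$.

Lemmas 3.2–3.5 use this assumption to construct advice for which the output is the active set of $s^*$. We maintain three properties: $J$ contains only bounds active at $s^*$; every $i\in T$ has $|s_i^*|\ge1/8$; and every active bound with index in $T$ is in $J$. Hence $|J|<K$ and $|T|\le64K$.

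Let $z^J$ be $z$ with the components in $J$ replaced by zero, and put

$$\theta=\mu-\mu_0,\qquad\Gamma=\|z^J\|_1,\qquad\Phi=\|\bar s-s^*\|^2,\qquad y_j^*=v_j^Ts^* .$$

Assumption 1 gives

$$(\lambda_j^J+\mu)y_j^*+\gamma_j=v_j^Tz^J, \tag{3.1}$$

$$\nabla\psi_\mu(s^*)^T(s-s^*)=\sum_{i\notin J}|z_i|\,|s_i-s_i^*|\qquad(s\in\Omega\cap\Lambda_J). \tag{3.2}$$

Choose $R$ with $\kappa/2\le R-\|s^*\|^2\le\kappa$. Give the instruction *Finish* as soon as $\Gamma\le\theta/4$. A *round* is one pass through steps 2–5, so $\Gamma>\theta/4$ at the start of every round. In each round, choose $\tau$ as the least nonnegative integer with $\sum_{j>\tau}a_j\le\kappa\Gamma$. The $a_j$ are nonincreasing and vanish for $j>K$, so

$$a_\tau>\kappa\Gamma/K>\theta/N\qquad\text{if }\tau\ge1. \tag{3.3}$$

**Lemma 3.2** With at most one shift, using $O(\log K)$ bits, we can ensure that every round has $\mu_0\le\nu\le\mu$ and

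$$\tau=0\quad\text{or}\quad(\mu-\nu)^2K\le\kappa\Gamma a_\tau . \tag{3.4}$$

**Proof** Keep $\nu=\mu_0$ until (3.4) would fail. At that moment $a_\tau<\theta^2K/(\kappa\Gamma)<N\theta$. Shift with $j=\tau$ and $m=\lfloor N^2\theta/a_\tau\rfloor$, which is at most $N^3$ by (3.3). From then on $0\le\mu-\nu<\theta/N$. In each subsequent round with $\tau\ge1$, (3.3) gives $(\mu-\nu)^2K<(\kappa\Gamma)^2/K<\kappa\Gamma a_\tau$. □

**Lemma 3.3** The advice for a round can be chosen so that $\Gamma$ is at least halved, $\Phi$ does not increase, and $|p|_*\le2\sigma\Gamma/\kappa$ in step 3. Apart from $p$ and the increment of $\tau$, the advice has length $O(1+\text{decrease of }\Phi+\text{increase of }|T|)$.

**Proof** *Step 2.* Put $r_j=v_{\tau+j}^T(s^*-\bar s)$. Let $d\ge0$ be the largest index with $\sum_{j\le d}r_j^2\ge d$, and let $b_j$ be an integer nearest to $r_j$. Then $\Phi$ falls by at least $\frac34\sum_{j\le d}r_j^2$, while the advice has length $O(1+\sum_{j\le d}r_j^2)$.

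Afterwards the first $d$ errors are at most $1/2$ in absolute value. By the maximality of $d$, the first $d'$ squared errors have sum at most $d'$, for every $d'$. Summation by parts gives

$$\sum_{j>\tau}a_j(y_j^*-\hat y_j)^2\le\sum_{j>\tau}a_j\le\kappa\Gamma .$$

*Step 3.* Apply Lemma 3.1(ii) to $z^J$. For $j\le\tau$, equation (3.1) gives

$$a_j(y_j^*-\hat y_j)=v_j^T(\hat z-z^J)+(\mu-\nu)y_j^* .$$

By (3.4) and $\|s^*\|^2\le K$,

$$\sum_{j\le\tau}a_j(y_j^*-\hat y_j)^2\le2\Big\|\sum_i(z_i^J-\hat z_i)c_i\Big\|^2+\frac{2(\mu-\nu)^2K}{a_\tau}\le6\kappa\Gamma .$$

Thus $\mathcal E=\sum_ja_j(y_j^*-\hat y_j)^2\le7\kappa\Gamma$.

*Step 4.* Let $s\in X$ and $y_j=v_j^Ts$. We have

$$\psi_\nu(s)-\psi_\nu(s^*)\ge\nabla\psi_\nu(s^*)^T(s-s^*)-\tfrac12\sum_ja_j(y_j-y_j^*)^2 .$$

Since $\frac12(y_j-y_j^*)^2\le(y_j-\hat y_j)^2+(y_j^*-\hat y_j)^2$, it follows that

$$h(s)-h(s^*)\ge\nabla\psi_\mu(s^*)^T(s-s^*)-(\mu-\nu)s^{*T}(s-s^*)-2\mathcal E .$$

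Here $s^{*T}(s-s^*)\le\frac12(\|s\|^2-\|s^*\|^2)\le\kappa/2$ and $0\le\mu-\nu<4\Gamma$. By (3.2),

$$h(s)-h(s^*)\ge\sum_{i\notin J}|z_i|\,|s_i-s_i^*|-16\kappa\Gamma\qquad(s\in X). \tag{3.5}$$

The projection does not increase $\Phi$, because $s^*\in X$. Let the moves in step 4 continue as long as the minimum of $h$ on the small ball exceeds $h(s^*)+\kappa\Gamma$.

We use the contraction argument of the ball-proximal point method [12]. If $s^+$ is the minimizer in such a move, all other points of the segment from $s^+$ to $s^*$ have smaller $h$, so they lie outside the ball. Hence $\|s^+-\bar s\|=1/4$ and $(s^+-\bar s)^T(s^*-s^+)\ge0$. Each move therefore lowers $\Phi$ by at least $1/16$, which pays for reading $m$.

When the moves stop, some $s\in X$ has $\|s-\bar s\|\le1/4$ and $h(s)\le h(s^*)+\kappa\Gamma$. If $z_i\ne0$ and $|\bar s_i|<1/2$, then $|s_i-s_i^*|\ge1/4$ by (1.2). So (3.5) yields

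$$\sum_{i\notin J,\ |\bar s_i|<1/2}|z_i|\le68\kappa\Gamma<\Gamma/2 . \tag{3.6}$$

*Step 5.* If the index examined has $|s_i^*|<1/8$, set $\bar s_i=0$. This lowers $\Phi$ by $\bar s_i^2-2\bar s_is_i^*\ge1/8$. Otherwise add $i$ to $T$, and add its active bound, if any, to $J$. In both cases the two bits are paid for. The new value of $\Gamma$ is at most the left side of (3.6). □

Every round enlarges $J$, so there are fewer than $K$ rounds. A single round may read a sequence $p$ of about $K$ bits. The next lemma shows that all rounds together read only $O(K)$ such bits.

**Lemma 3.4** Summed over all rounds, the absolute increments of $\tau$ and the numbers $\sqrt{|p|_*}$ of step 3 are $O(K)$.

**Proof** In a given round put $t_j=\sum_{i\ge j}a_i$ and $\rho_j=\kappa\Gamma/t_j\in(0,\infty]$. The $\rho_j$ are nondecreasing, and $\rho_j<1$ exactly when $j\le\tau$.

For $j\le\tau$ let $I_j=\{i\ge j:t_i\ge t_j/2\}$. Then $|I_j|a_j\ge\sum_{i\in I_j}a_i\ge t_j/2$, and $\rho_j\le\rho_i<2$ for $i\in I_j$. Hence

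$$\kappa\Gamma\sigma=\sum_{j\le\tau}\frac{\rho_jt_j}{a_j}\le2\sum_{j\le\tau}\sum_{i\in I_j}\sqrt{\rho_i\rho_j}\le2\Big(\sum_{j:\,\rho_j<2}\sqrt{\rho_j}\Big)^2 .$$

By Lemma 3.3,

$$\sqrt{|p|_*}\le\frac2\kappa\sum_{j:\,\rho_j<2}\sqrt{\rho_j}. \tag{3.7}$$

Consider two consecutive rounds with the same $\nu$. Mark the later one by primes, and let $c=|J'|-|J|$. By (2.1), $a'_j\ge a_{j+c}$ for all $j\ge1$. Since $\Gamma'\le\Gamma/2$,

$$\rho'_j\le\tfrac12\rho_{j+c}\qquad(j\ge1). \tag{3.8}$$

Give the term $\rho_j$ the label $j+|J|$. Only the labels $1,\dots,2K$ occur in (3.7). By (3.8), the value carried by a label is at least halved in each round, until the label disappears for good. So, while $\nu$ is fixed, one label contributes at most $\sqrt2/(1-2^{-1/2})<5$ to the sums in (3.7). As $\nu$ takes at most two values, the total of $\sqrt{|p|_*}$ is $O(K)$.

Inequality (3.8) also gives $\tau'\ge\tau-c$. Since $0\le\tau\le K$ and $|J|<K$, the total variation of $\tau$ is $O(K)$. □

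**Lemma 3.5** If $\Gamma\le\theta/4$, then $O(K)$ bits of advice make step 6 output the active set of $s^*$.

**Proof** For $j>K$ we have $\lambda_j^J+\mu\ge\theta$. By (3.1),

$$s^*=o+y+w(\mu)+r',\qquad y\in E,\quad\|y\|\le\Delta,\quad\|r'\|\le\|z^J\|/\theta\le1/4 .$$

Take $m=\lfloor16\|w(\mu)\|^2\rfloor=O(K)$. Each coefficient of $w(\xi)$ in the basis $(v_j)$ keeps its sign and shrinks to zero as $\xi$ increases. Therefore a suitable $\xi$ exists, and

$$\|w(\mu)-w(\xi)\|^2\le\big|\|w(\mu)\|^2-\|w(\xi)\|^2\big|\le1/16 .$$

Choose $p$ by Lemma 3.1(iii). Then $\|\bar s-s^*\|_\infty\le5/8$ and $\|\bar s\|\le2\Delta+1/2$. Every active index has $|\bar s_i|\ge3/8$, so it is examined unless it is already in $J$. Only $O(K)$ indices are examined. □

**Theorem 3.6** There is an absolute constant $C$ such that, for every $s^*$ satisfying Assumption 1, some advice of at most $CK$ bits makes the algorithm output the active set of $s^*$. In particular these points have $2^{O(\Delta^2)}$ different active sets.

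**Proof** Initially $\Phi\le K$. Always $|T|\le64K$, and there are fewer than $K$ rounds. The number $R$ takes $O(\log K)$ bits. Add the lengths in Lemmas 3.2–3.5. □

To return from $\psi_\nu$ to $\psi$ we move outwards along directions of negative curvature. This device appears for the lowest eigenspace in [5, 6]. A related argument for sections of the cube is due to Ball and Prodromou [13].

**Lemma 3.7** Let $1\le k\le\dim L$ and $\nu\le-\lambda_k$. From any $s\in F$, at most $k$ line searches lead to $s'\in F$ with $\psi_\nu(s')\le\psi_\nu(s)$ and $\|s'\|^2\ge\min\{k,\Delta^2\}$.

**Proof** While $\|s\|^2<\min\{k,\Delta^2\}$, fewer than $k$ bounds are active. So the span of the first $k$ eigenvectors contains some $v\ne0$ that vanishes on the active indices. The line $s+\mathbf Rv$ meets $F$ in a segment with $s$ in its interior, and $\psi_\nu$ is concave on it. Move to the better endpoint. It lies on the sphere or has one more active bound. □

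**Theorem 3.8** For rational data, a $1$-step of tolerance $\epsilon$ can be computed in time $2^{O(\Delta^2)}M^{O(1)}$.

**Proof** Put $\eta=\epsilon/\Delta^2$ and $\mu_1=\mu_0+\eta$. The origin is a Slater point for the ball constraint. Hence every local minimizer of $\psi_{\mu_1}$ on $F$ satisfies Assumption 1 with $\theta\ge\eta$. Let $s^*$ be a global minimizer whose active set is maximal. Running the algorithm on all advice strings of length at most $CK$ gives a list containing this set.

We treat each $J$ in the list in the manner of [4, 5]. Discard $J$ if $\Lambda_J$ misses the ball. If they meet in one point, record that point. Otherwise consider the first order conditions for $\psi_{\mu_1}$ on their intersection:

$$(\lambda_j^J+\xi)v_j^Ts=-\gamma_j\ \text{ for all }j,\qquad\xi\ge\mu_1,\qquad(\xi-\mu_1)(\Delta-\|s\|)=0 .$$

Only $O(n)$ values of $\xi$ are possible: $\mu_1$, the numbers $-\lambda_j^J$, and the roots of $\sum_j\gamma_j^2/(\lambda_j^J+\xi)^2=\Delta^2-\|o\|^2$. For each of them, the solutions form the intersection of an affine space with the ball or the sphere. This set has at most two path components, and $\psi_{\mu_1}$ is constant on it. Record one point of each component.

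When $J$ is the active set of $s^*$, the component containing $s^*$ lies in $F$. Otherwise a path within it would reach a global minimizer with a larger active set. Thus the best feasible recorded point $\hat s$ minimizes $\psi_{\mu_1}$ on $F$, and so $\psi_{\mu_0}(\hat s)\le\min_F\psi_{\mu_0}+\epsilon/2$.

If $\mu_0=0$ we are done. Otherwise Lemma 3.7 with $k=K+1$ gives a point $s'$ on the sphere with

$$\psi(s')\le\psi_{\mu_0}(\hat s)-\tfrac12\mu_0\Delta^2\le\min_F\psi+\epsilon/2 .$$

It remains to account for rounding. Call an error *negligible* if it is at most $2^{-P}$, where $P$ is a polynomial in $M$ and $K$ that we may choose as large as needed.

(a) *Eigenvectors.* On a rational subspace, compute an approximate eigendecomposition and apply Gram–Schmidt without normalization. In polynomial time this gives rational orthogonal eigenvectors and rational eigenvalues of a negligible perturbation of $B$. Do this first on $L$, and replace $B$ by the perturbed matrix. Then $\mu_0$ and the directions in Lemma 3.7 are rational. Use the same procedure on $L_J$ in step 1.

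(b) *Convex programs.* Since $R\ge\|s^*\|^2+\kappa/2$, each feasible set in step 4 contains a ball of radius $2^{-\mathrm{poly}(M)}$ in the affine hull of the rational polyhedron $\Omega\cap\Lambda_J$. The ellipsoid method [14] therefore returns feasible points, of fixed polynomial length, with negligible optimality gap. The number $\xi$ in step 6 is found by bisection.

(c) *Advice.* Choose $\tau$ and the moment of the shift from the exact eigenvalues, so that (3.8) is unchanged. Choose the other advice from the numbers actually computed, so that errors do not compound. Since $\theta\ge\eta$, the quantities $\Gamma$, $a_\tau$ and $\lambda_j^J+\mu$ for $j>K$ are at least $\eta/N$ whenever they are used. Hence the bound on $|p|_*$ at most doubles, and (3.1), (3.5) and the estimates in Lemma 3.5 acquire only negligible errors. The margins $68\kappa<1/2$ and $3/8>1/4$ absorb them.

In a move of step 4 we have $h(s^+)>h(s^*)+\kappa\Gamma$, so $s^++t(s^*-s^+)$ is outside the small ball for some negligible $t>0$. This gives

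$$\|s^+-\bar s\|\ge\tfrac14-t\|s^*-s^+\|,\qquad 2(s^+-\bar s)^T(s^*-s^+)\ge-t\|s^*-s^+\|^2 .$$

So $\Phi$ still falls by $1/16$, up to a negligible error. Theorem 3.6 thus holds for the rounded run, with a larger $C$. This run takes time $2^{O(K)}M^{O(1)}$, including the decoding of sequences by enumeration. Runs on other advice are cut off at the same limit.

(d) *Recorded points.* These are obtained by linear algebra over $\mathbf Q(\xi)$ and one square root, where $\xi$ is algebraic of degree $O(n)$ and polynomial length. Their feasibility is decided exactly in polynomial time. Since $F$ is convex and contains the unit ball of $L$, a feasible point can be rounded to a rational feasible point at negligible loss. □

Smaller fractions are cheaper. We use a grid on the negative eigenspace, as Vavasis does [7]. Lemma 3.7 controls both its dimension and its size.

**Theorem 3.9** For rational data and $\beta\in(0,1]$, a $\beta$-step of tolerance $\epsilon$ can be computed in time $2^{O(\beta\Delta^2)}M^{O(1)}$.

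**Proof** For $\beta>1/2$ use Theorem 3.8. Otherwise put

$$k=\lceil\beta\Delta^2\rceil,\qquad\nu=\max\{0,-\lambda_k\},\qquad U=-\min_F\psi_\nu\ge0 .$$

It suffices to find $s\in F$ with $-\psi_\nu(s)\ge\beta U$. This is clear if $\nu=0$. If $\nu>0$, Lemma 3.7 then gives $-\psi(s')\ge\beta(U+\nu\Delta^2/2)\ge\beta V$.

Let $a_j=\max\{0,-\lambda_j-\nu\}$, which vanishes for $j\ge k$, and let $W=\max_j ja_j$. If $W=0$, then $\psi_\nu$ is convex on $L$ and we minimize it. Otherwise let $j$ attain the maximum. Lemma 3.7, started at $0$ with index $j$ and shift $\nu+a_j$, gives a point with $-\psi_\nu\ge W/2$. This point suffices unless $W<2\beta U$.

For the remaining case, let $v_j$ be the eigenvectors on $L$, and put

$$\zeta(s)=(\sqrt{a_j}\,v_j^Ts)_{j<k},\qquad\omega^2=W/(2\beta k).$$

For each $p\in\mathbf Z^{k-1}$ with $|p|_*\le2k^2$, minimize the convex function $\psi_\nu(s)+\frac12\|\zeta(s)-\omega p\|^2$ on $F$. By Lemma 3.1(i) there are at most $e^{\pi\sqrt2\,k}$ such programs.

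Let $s^\circ$ minimize $\psi_\nu$ on $F$, and obtain $p$ by rounding $\zeta(s^\circ)/\omega$ towards zero. Then

$$|p|_*\le\sum_jjp_j^2\le\frac{W\Delta^2}{\omega^2}\le2k^2,\qquad\tfrac12\|\zeta(s^\circ)-\omega p\|^2\le\frac{k\omega^2}2<\frac U2 .$$

The program for this $p$ returns a point with $-\psi_\nu\ge U/2\ge\beta U$. We compute the candidates of both kinds and keep the best. Rounding is handled as in Theorem 3.8. □

## 4 Local Minimizers

Martínez [15] proved that a quadratic function on a Euclidean ball has at most one local minimizer that is not global. Theorem 3.6 gives a counterpart for $(S)$ that is also independent of the dimension.

**Theorem 4.1** For $\Delta\ge1$ and arbitrary real data, $(S)$ has at most $2^{O(\Delta^2)}$ strict local minimizers. For every $\Delta\ge1$ there is an instance with $2^{\lfloor\Delta^2\rfloor}$ of them.

**Proof** First we show that a strict local minimizer $s^*$ of $\psi$ on $F$ is also one of $\psi_{\mu_0}$. We may assume $\mu_0>0$. The span of the first $K+1$ eigenvectors contains a unit vector $v\perp s^*$ that vanishes on the active indices of $s^*$. Since $v^TBv\le-\mu_0<0$, local minimality forces $\|s^*\|=\Delta$.

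Let $s\in F\setminus\{s^*\}$ be close to $s^*$. The line $s+\mathbf Rv$ meets the ball in a segment whose endpoints $s_\pm$ are close to $s^*$, and hence feasible. Neither equals $s^*$, for then the line would be tangent to the sphere and $s=s^*$. Thus $\psi_{\mu_0}(s_\pm)>\psi_{\mu_0}(s^*)$. Concavity along $v$ gives $\psi_{\mu_0}(s)>\psi_{\mu_0}(s^*)$, as claimed.

Now take any $m$ strict local minimizers. After a sufficiently small change of $g$, and for small $\eta>0$, the function $\psi_{\mu_0+\eta}$ has a local minimizer on $F$ near each of them. Choose the new $g$ outside finitely many hyperplanes, so that $\gamma_1\ne0$ for every $J$ with $\dim\Lambda_J\ge1$.

The $m$ new points satisfy Assumption 1, so they have $2^{O(\Delta^2)}$ active sets by Theorem 3.6. Those with active set $J$ are local minimizers on the intersection of $\Lambda_J$ with the ball. On this set the global minimizer is unique, since $\gamma_1\ne0$ excludes the hard case [2]. By [15] there is at most one other local minimizer. Hence $m\le2^{O(\Delta^2)}$.

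For the lower bound, take $n=\lfloor\Delta^2\rfloor$, $\Omega=[-1,1]^n$ and $\psi(s)=-\|s\|^2$. Every vertex is a strict local minimizer. □

## 5 Lower Bounds

Consider 3-CNF formulas with $m$ clauses, each having three literal occurrences. We use two standard hypotheses on deterministic algorithms.

**ETH** (in the form given by the sparsification lemma [16]). For some $c>0$, satisfiability cannot be decided in time $O(2^{cm})$.

**Gap-ETH** [17, 18]. For some $c>0$ and rational $\delta\in(0,1)$, no algorithm running in time $O(2^{cm})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\delta m$ clauses.

As in [9], we encode the problem by a quadratic form on an orthant. Introduce a variable $y_\alpha$ for each literal $\alpha$ over the at most $3m$ Boolean variables, a variable $w_{ji}$ for the $i$-th literal $\alpha(j,i)$ of clause $j$, and a variable $t$. Let $x$ collect these variables, let $e$ be the vector of ones, and denote negation by a bar. For an integer $k\ge1$ put

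$$f(x)=\sum_{j,i}w_{ji}\,y_{\overline{\alpha(j,i)}}+4k\Big[\sum_{\{\alpha,\bar\alpha\}}(y_\alpha+y_{\bar\alpha}-2t)^2+\sum_j\Big(\sum_iw_{ji}-3t\Big)^2\Big]-kt^2 . \tag{5.1}$$

**Lemma 5.1** If every assignment falsifies at least $k$ clauses, then $f(x)\ge0$ for all $x\ge0$. If the formula is satisfiable, there is $d\ge0$ with $\|d\|^2\le22m$, $f(d)=-k$ and

$$f(e)-f(e+rd)\ge kr^2-7mr\qquad(r\ge0).$$

**Proof** Consider the first case. If one of the squares in the bracket is at least $t^2/4$, then $f(x)\ge0$. Otherwise each pair of opposite literals contains one with $y_\alpha\ge3t/4$; declare one such literal true. Also $\sum_iw_{ji}\ge5t/2$ for each $j$. Every falsified clause contributes at least $15t^2/8$ to the first sum, so again $f(x)\ge0$.

In the second case fix a satisfying assignment. Let $d$ have $t=1$, $y_\alpha=2$ on the true literals, $w_{ji}=3$ on one true literal of each clause, and zeros elsewhere. Then $\|d\|^2\le12m+9m+1\le22m$ and $f(d)=-k$. Along $e+rd$ the bracket vanishes and the first sum is at most $3m+7mr$. As $f(e)=3m-k$, the inequality follows. □

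**Theorem 5.2** Assume Gap-ETH. There are constants $c_1,C_1>0$ with the following property. Let $\beta_m\in(0,1]$ be any sequence of rationals computable in time polynomial in $m$, and let $\Delta_m=\lceil(C_1m/\beta_m)^{1/2}\rceil$. No deterministic algorithm computes $\beta_m$-steps of tolerance $1/2$ at radius $\Delta_m$, for all $m$, in time

$$2^{c_1\beta_m\Delta_m^2}M^{O(1)} .$$

This holds even when $f$ is quadratic, the model is exact, the bounds are finite and there are no equality constraints. For $\beta_m\equiv1$, ETH suffices.

**Proof** Take (5.1) with $k=\lceil\delta m\rceil$, and let $C_1=4400/\delta^2$. Use the bounds $0\le x\le(1+\Delta_m)e$ and the current point $e$. The scaling matrix is the identity, and $\psi(s)=f(e+s)-f(e)$.

If every assignment falsifies at least $\delta m$ clauses, Lemma 5.1 gives $-\psi\le f(e)\le3m$ on $F$.

If the formula is satisfiable, put $r=\Delta_m/\sqrt{22m}$. Then $rd\in F$ and $\beta_mr^2\ge200/\delta^2$. In particular $r\ge14/\delta$, so $7mr\le kr^2/2$. Therefore

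$$\beta_mV\ge\beta_mkr^2/2\ge100m .$$

The decrease achieved by a $\beta_m$-step thus distinguishes the two cases. Since $\beta_m\Delta_m^2\le4C_1m$ and $M=m^{O(1)}$, any $c_1<c/(4C_1)$ works.

For $\beta_m\equiv1$, take $k=1$ and $C_1=12$, and substitute $t=1$ in (5.1). If the formula is unsatisfiable, $f\ge0$ on the box. Otherwise $f(d)=-1$ and $\|d-e\|^2\le12m$, so $d-e\in F$. A $1$-step of tolerance $1/2$ decides satisfiability. □

**Corollary 5.3** For each fixed $C>0$ and rational data, the fraction $\beta=\min\{1,C\log n/\Delta^2\}$ can be obtained with tolerance $\epsilon$ in time $M^{O(1)}$. Under Gap-ETH, $C$ cannot be replaced by any function of $n$ that tends to infinity.

**Proof** The first statement follows from Theorem 3.9. Suppose that a polynomial algorithm achieves $C(n)\to\infty$. Pad the Gap-ETH instances of Theorem 5.2 to $n=2^{\lceil\chi m\rceil}$ variables, where $f$ does not depend on the new ones. This leaves $V$ unchanged. For a small enough constant $\chi>0$, the running time is $O(2^{cm})$. For large $m$ we have $C(n)\log n\ge4C_1m\ge\beta_m\Delta_m^2$. The algorithm then returns a $\beta_m$-step, which contradicts Gap-ETH. □

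## References

[1] GU Y M, ZHU D T. A scaling trust region interior point algorithm for linear constrained optimization subject to bounds on variables[J]. J Shanghai Normal University (Natural Sciences), 2003, 32(3): 13–20.

[2] MORÉ J J, SORENSEN D C. Computing a trust region step[J]. SIAM J Sci Statist Comput, 1983, 4: 553–572.

[3] YE Y. On affine scaling algorithms for nonconvex quadratic programming[J]. Math Programming, 1992, 56: 285–300.

[4] BIENSTOCK D, MICHALKA A. Polynomial solvability of variants of the trust-region subproblem[C]. Proc SODA, 2014: 380–390.

[5] HSIA Y, SHEU R L. Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity. arXiv:1312.1398, 2013.

[6] HO-NGUYEN N, KILINÇ-KARZAN F. A second-order cone based approach for solving the trust-region subproblem and its variants[J]. SIAM J Optim, 2017, 27: 1485–1512.

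[7] VAVASIS S A. Approximation algorithms for indefinite quadratic programming[J]. Math Programming, 1992, 57: 279–311.

[8] DEL PIA A. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. Optimization Online, 2026.

[9] MURTY K G, KABADI S N. Some NP-complete problems in quadratic and nonlinear programming[J]. Math Programming, 1987, 39: 117–129.

[10] BELLARE M, ROGAWAY P. The complexity of approximating a nonlinear program[J]. Math Programming, 1995, 69: 429–441.

[11] BALL K, PAJOR A. The entropy of convex bodies with "few" extreme points[C]. Geometry of Banach Spaces, London Math Soc Lecture Notes 158, 1990: 25–32.

[12] GRUNTKOWSKA K, LI H, RANE A, RICHTÁRIK P. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv preprint, 2025.

[13] BALL K, PRODROMOU M. A sharp combinatorial version of Vaaler's theorem[J]. Bull London Math Soc, 2009, 41: 853–858.

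[14] GRÖTSCHEL M, LOVÁSZ L, SCHRIJVER A. Geometric Algorithms and Combinatorial Optimization[M]. Springer, Berlin, 1988.

[15] MARTÍNEZ J M. Local minimizers of quadratic functions on Euclidean balls and spheres[J]. SIAM J Optim, 1994, 4: 159–176.

[16] IMPAGLIAZZO R, PATURI R, ZANE F. Which problems have strongly exponential complexity?[J]. J Comput System Sci, 2001, 63: 512–530.

[17] DINUR I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[18] MANURANGSI P, RAGHAVENDRA P. A birthday repetition theorem and complexity of approximating dense CSPs[C]. Proc ICALP, 2017.
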